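# The price of immediate assignment in online bin packing with delay and holding costs

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove lower bounds for online bin packing with delay and holding costs, where each item must be assigned to a bin on arrival. No randomised algorithm has competitive ratio below $1/(1-\Omega)\approx 2.310$, where $\Omega e^{\Omega}=1$, and no deterministic algorithm has ratio below $(3+\sqrt5)/2\approx 2.618$. Both bounds hold for every holding rate, with known linear delay costs and items of one common, sufficiently small size. On the class of equal-size instances both bounds are tight, even with arbitrary delay functions.

If assignment may be deferred until shipping, the optimal ratios for equal sizes and linear delays drop to $e/(e-1)$ and $2$. For immediate assignment with arbitrary sizes, linear delays and no holding cost, we give a randomised $2.597$-competitive algorithm.

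**Keywords:** competitive analysis, randomised algorithm, lower bound, bin packing, TCP acknowledgement

## 1. Introduction

Many shipping and communication tasks combine a packing decision with a timing decision. Consider a cross-dock with no storage area, where each incoming parcel is loaded straight into an outgoing truck. Every departure costs money, and so does the time that parcels and trucks spend waiting. One pressing parcel can force a truck to leave together with many parcels that could have waited. A warehouse with shelves avoids this, since it can choose the load at the moment of departure.

Ahlroth, Schumacher and Orponen [1] modelled the first situation as *online bin packing with delay and holding costs*. They obtained competitive ratio 7 in general, 4 without holding costs, and 3 when delay rates are proportional to sizes. Their lower bound of 2 comes from the *TCP acknowledgement problem*, in which capacity plays no role, and they asked whether capacities allow a stronger one.

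For TCP acknowledgement the optimal ratio is 2 for deterministic algorithms [2] and $e/(e-1)\approx1.582$ for randomised ones [3, 4]. To our knowledge, $e/(e-1)$ has remained the best randomised lower bound for the problem of [1].

Most later work concerns the second situation, where assignment may be *deferred*. For arbitrary sizes, Azar et al. [5] obtained ratio 3.951 and Epstein [6] improved it to 3.1551. Lu et al. [7] study deferred assignment when each bin pays only for its longest wait, and they also ask whether capacity changes the optimal ratios.

The work closest to ours is by Chiang et al. [8], who keep immediate assignment and replace the waiting costs by hard deadlines. They prove that First-Fit has ratio exactly $16/7$ and that no deterministic algorithm beats $11/5$.

We raise the randomised lower bound for the problem of [1] to $1/(1-\Omega)\approx2.310$. Here $\Omega\approx0.5671$ is the solution of $e^{-\Omega}=\Omega$. For deterministic algorithms we prove the bound $\varphi^2\approx2.618$, where $\varphi=(1+\sqrt5)/2$. The instances have linear delay costs that are announced on arrival, and all their items have the same small size, so packing as such is trivial.

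We match both bounds on the class of equal-size instances. We also show that with deferred assignment, equal sizes and linear delays admit the uncapacitated ratios $e/(e-1)$ and 2. On this class the entire increase is therefore due to immediate assignment.

For arbitrary sizes we do not determine the optimal ratio. With linear delays and no holding cost we place the randomised optimum between 2.310 and 2.597, which is strictly below the deterministic optimum. Table 1 at the end of the paper lists the bounds.

Our lower bounds share two ideas with the deterministic constructions in [8]. The algorithm cannot tell whether an arriving item is pressing, and the offline solution saves the other items to fill later shipments. We conceal urgency by bisection, a device familiar from adaptive bin packing lower bounds such as [9]. We drive the bisection by coin flips, so that it also works against randomised algorithms. It is followed by requests of rapidly growing weight, as in Seiden's bound [4].

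Our algorithms follow the number of shipments in an optimal solution of a relaxed problem with a discounted opening cost. The discount is drawn as in Karlin et al. [3]. For linear delays we simulate a fractional packing, as Aminian did for deadlines (see [10]).

Section 2 describes the model. Section 3 gives an algorithm for equal or small sizes, and Section 4 gives two algorithms for linear delays. Section 5 contains the lower bounds, whose proofs can be read directly after Section 2. Section 6 concludes.

## 2. The model

An instance is a finite sequence of items, indexed in order of arrival. Item $i$ has an arrival time $a_i\ge0$, a size $s_i\in(0,1]$ and a delay function $D_i$. As in [1], $D_i$ is continuous and non-decreasing, with $D_i(0)=0$ and $\sup_t D_i(t)>1$. Delays are *linear* if $D_i(t)=w_it$ for item-dependent *rates* $w_i>0$.

At time $a_i$ the algorithm learns $s_i$ and the whole function $D_i$. It must at once place the item, irrevocably, in an open bin or a new one. Bins have capacity 1. An open bin may be *released* at any time, after which it accepts no items. Every bin must eventually be released.

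A bin that stays open for time $t$ costs $1+ht$, where $h\ge0$ is the *holding rate*. An item whose bin is released at time $t$ costs $D_i(t-a_i)$. We write
$$\mathrm{OPT}=C_B^*+C_D^*+C_H^*$$
for the split of the optimal offline cost into opening, delay and holding costs. Thus $C_B^*$ is the number of bins in a fixed optimal solution.

In the *deferred* model, items wait outside the bins. A bin is filled and released in one instant, so there is no holding cost. Assignment is immediate unless we say otherwise.

An algorithm is *$R$-competitive* on a class of instances if $\mathbb E[\mathrm{ALG}]\le R\cdot\mathrm{OPT}+c_0$ throughout the class, for some constant $c_0$. The instance does not depend on the algorithm's random choices. Our upper bounds have $c_0=0$, and our lower bounds allow any $c_0$.

An instance has *equal sizes* if all its items have the same size $s$, which may vary between instances. Replacing $s$ by $1/\lfloor1/s\rfloor$ changes neither the feasible solutions nor their costs. We may therefore assume that $1/s$ is an integer.

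## 3. Release-On-Signal algorithm

All our algorithms take their release times from a timer, which solves an auxiliary problem without packing constraints.

The auxiliary problem has finitely many *pools*. Each pool $P$ receives non-negative amounts at the arrival times and has a continuous non-decreasing *price function* $\mu_P$. We write $P[a,t]$ for the amount received during $[a,t]$.

A *schedule* $\sigma$ is a finite multiset of non-negative times, called *signals*. Let $\sigma(t)$ be the number of signals up to and including time $t$, let $\sigma(t-)$ be the number strictly before $t$, and let $|\sigma|$ be the total number.

Each signal removes one unit from every pool, or empties the pool if it holds less. Arrivals are processed before signals at the same time. The *backlog* of $P$ at time $t$ is then
$$q_P^\sigma(t)=\max\Big\{0,\ \max_{a\le t}\big(P[a,t]-\sigma(t)+\sigma(a-)\big)\Big\},\tag{1}$$
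where $a$ ranges over arrival times. Indeed, every term is a lower bound on the backlog. A positive backlog equals the term for the arrival that last found the pool empty.

For a signal price $z>0$, define
$$F_t(\sigma)=\sum_P\int_0^t q_P^\sigma\,d\mu_P,\qquad G_t(\sigma)=z\,\sigma(t)+F_t(\sigma),\qquad W_t=\min_\sigma G_t(\sigma).$$
A schedule that attains $W_t$ is *$t$-optimal*. It is *$t$-extremal* if it also maximises $\sigma(t)$ among the $t$-optimal schedules.

Extremal schedules exist. Let $K$ be a number of signals that suffices to empty all pools right after every arrival. This costs at most $zK$, so we need only consider schedules with $\sigma(t)\le K$. Signals before the first arrival are wasted. By (1), moving any other signal back to the latest arrival time raises no backlog. Hence a $t$-extremal schedule can always be found in the finite family $\mathcal S$ of schedules that have at most $K$ signals, all at arrival times.

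**Definition 3.1.** *Let $\pi(t)=\sigma(t)$, where $\sigma$ is $t$-extremal. The timer with price $z$ emits signals so that exactly $\pi(t)$ have been emitted by time $t$.*

Lemma 3.3 below shows that this is possible. In our applications $G_t$ depends only on the input up to time $t$, so the timer is online.

Our first algorithm uses *item pools*. Pool $i$ receives one unit at time $a_i$. Its price function is zero before $a_i$, and from then on it is
$$\mu_i(t)=D_i(t-a_i)+h\,\big(\min\{t,a_{i+1}\}-a_i\big),$$
with $a_{i+1}=\infty$ for the last item.

**Definition 3.2.** *Release-On-Signal (ROS) runs the timer on the item pools and keeps at most one bin open. It releases this bin at every signal, and also when an arriving item does not fit. Each item goes into the open bin, or into a new bin if none is open.*

### 3.1. Properties of the timer

The exchange in the next proof is an instance of translation submodularity from discrete convex analysis [11].

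**Lemma 3.3.** *If $\sigma$ is $t$-extremal, then $\sigma(s)\ge\pi(s)$ for all $s\le t$. The function $\pi$ is the counting function of a schedule, and $q_P^\pi(t)\le q_P^\sigma(t)$ for every pool $P$.*

*Proof.* Let $\sigma'$ be $s$-extremal, and suppose that $d=\sigma'(s)-\sigma(s)>0$. Up to time $s$, define two schedules by the counting functions
$$\sigma^+=\min\{\sigma',\sigma+d\},\qquad \sigma^-=\max\{\sigma'-d,\sigma\}.$$
Then $\sigma^++\sigma^-=\sigma+\sigma'$ and $\sigma^+(s)=\sigma(s)+d$.

Fix a pool $P$ and a time $r\le s$. By (1), $q_P^\sigma(r)=\Psi(\sigma)-\sigma(r)$, where
$$\Psi(f)=\max\Big\{f(r),\ \max_{a\le r}\big(P[a,r]+f(a-)\big)\Big\}.$$
The map $\Psi$ is monotone. It commutes with pointwise maxima and with adding a constant. Therefore
$$\begin{aligned}\Psi(\sigma^+)+\Psi(\sigma^-)&\le\min\{\Psi(\sigma'),\Psi(\sigma)+d\}+\max\{\Psi(\sigma')-d,\Psi(\sigma)\}\\&=\Psi(\sigma)+\Psi(\sigma').\end{aligned}$$
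The backlogs satisfy the same inequality, and so
$$G_s(\sigma^+)+G_s(\sigma^-)\le G_s(\sigma)+G_s(\sigma').$$
Since $\sigma'$ is $s$-optimal, it follows that $G_s(\sigma^+)\le G_s(\sigma)$.

Now continue $\sigma^+$ as $\sigma+d$ after time $s$. We have $\sigma^+\le\sigma+d$ everywhere, with equality from $s$ on. By (1), no backlog of $\sigma^+$ exceeds that of $\sigma$ after $s$. The two schedules also have the same signals after $s$. Hence $G_t(\sigma^+)\le G_t(\sigma)$ while $\sigma^+(t)>\sigma(t)$. This contradicts extremality and proves the first claim.

In particular, $\pi$ is non-decreasing. It is also integer-valued and at most $K$. To see that it is right-continuous at $t$, note that some fixed member of $\mathcal S$ is extremal along a sequence of times decreasing to $t$. Each $G_t(\cdot)$ is right-continuous in $t$, so this member is $t$-optimal. Hence $\pi(t)\ge\pi(t+)$.

Finally, $\pi(t)=\sigma(t)$ and $\pi(a-)\le\sigma(a-)$ for all $a\le t$. The last claim follows from (1). □

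Define
$$W(z)=\min_{\sigma\in\mathcal S}\big(z|\sigma|+F_\infty(\sigma)\big).$$
As before, allowing all schedules does not lower this minimum. The family $\mathcal S$ does not depend on $z$, so $W$ is concave and piecewise linear. Moreover, $0\le W(z)\le Kz$.

**Lemma 3.4.** *The timer satisfies $F_\infty(\pi)\le W(z)$. Some $\sigma\in\mathcal S$ that attains $W(z)$ has $|\sigma|=|\pi|$ and final backlogs at least as large as those of $\pi$.*

*Proof.* Suppose that $(s,t]$ contains no arrival and no signal of $\pi$. Let $\sigma\in\mathcal S$ be $t$-extremal. The backlogs of both $\pi$ and $\sigma$ are constant on $[s,t]$, so Lemma 3.3 gives
$$F_t(\pi)-F_s(\pi)\le G_t(\sigma)-G_s(\sigma)\le W_t-W_s.$$
There are finitely many arrivals and signals, $F_t(\pi)$ is continuous in $t$, and $W_t$ is non-decreasing. Summing over the intervals between events gives $F_t(\pi)\le W_t\le W(z)$ for all $t$.

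Some fixed $\sigma\in\mathcal S$ is $t$-extremal for arbitrarily large $t$. Letting $t\to\infty$ along these times shows that $\sigma$ attains $W(z)$ and that $|\sigma|=|\pi|$. The claim on final backlogs follows from Lemma 3.3. □

Let $Z=|\pi|+F_\infty(\pi)$. For a parameter $\theta\in(0,1]$ we use two rules for choosing $z$.

- The *deterministic rule* takes $z=\theta$. For this rule, put $b=1+1/\theta$.
- The *randomised rule* draws $z$ once from the density $e^z/(e^\theta-1)$ on $(0,\theta]$. For this rule, put $b=1/(1-e^{-\theta})$.

Let $\sigma^*$ be the schedule with one signal for each release of the optimal solution. We call the pools *admissible* if $F_\infty(\sigma^*)\le C_D^*+C_H^*$.

**Lemma 3.5.** *Suppose that the pools are admissible and that an algorithm always pays at most $Z+c\,C_B^*$. Then under either rule its competitive ratio is at most $\max\{b,\ b\theta+c\}$.*

*Proof.* We first show that $\mathbb E[Z]\le b\,W(\theta)$. Under the deterministic rule this is immediate, since Lemma 3.4 bounds both $\theta|\pi|$ and $F_\infty(\pi)$ by $W(\theta)$.

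For the randomised rule we use the standard averaging for acknowledgement problems [3, 7]. By Lemma 3.4, $|\pi|=W'(z)$ wherever $W$ is differentiable. Since $W(0+)=0$,
$$\mathbb E[Z]\le\int_0^\theta\frac{e^z\big(W'(z)+W(z)\big)}{e^\theta-1}\,dz=\frac{e^\theta W(\theta)}{e^\theta-1}=b\,W(\theta).$$

Admissibility gives $W(\theta)\le\theta C_B^*+C_D^*+C_H^*$. The expected cost is thus at most $(b\theta+c)C_B^*+b(C_D^*+C_H^*)$. □

### 3.2. Bounds on ROS competitive ratio

**Theorem 3.6.** *Let the delay functions and the holding rate be arbitrary. On equal-size instances, randomised ROS with $\theta=\Omega$ has competitive ratio at most $1/(1-\Omega)$, and deterministic ROS with $\theta=1/\varphi$ has competitive ratio at most $\varphi^2$. On instances with arbitrary sizes at most $\varepsilon<1$, both bounds hold with an extra term $\varepsilon/(1-\varepsilon)$.*

*Proof.* Pool $i$ has backlog 1 from $a_i$ until the first signal at or after $a_i$, and backlog 0 otherwise. Under $\sigma^*$, item $i$ lies in an open bin of the optimal solution throughout this period. The intervals $[a_i,a_{i+1})$ are disjoint, so the item pools are admissible.

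Next we check that ROS releases every bin. The schedule in Lemma 3.4 has a signal at the last arrival time. Otherwise, adding one would cost $z\le1$ and save more than 1 on the last pool. The timer therefore also empties the last pool.

ROS releases each item no later than the first signal at or after its arrival. It has an open bin at a time $t\in(a_i,a_{i+1})$ only if $[a_i,t]$ contains no signal. Its delay and holding costs together are thus at most $F_\infty(\pi)$.

At most $|\pi|$ bins are released by signals. Every other bin is full if sizes are equal, and has load above $1-\varepsilon$ if sizes are at most $\varepsilon$. The total size of the items is at most $C_B^*$. So Lemma 3.5 applies with $c=1$ and $c=1/(1-\varepsilon)$, respectively.

The randomised rule has $b=1/(1-\Omega)$, and the deterministic rule has $b=1+\varphi=\varphi^2$. In both cases $b\theta+1=b$, so the ratio is at most $b+c-1$. □

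## 4. Algorithms for linear delays

With linear delays, the timer can take capacity into account. The *density* of item $i$ is $w_i/s_i$. Let $\lambda_1>\dots>\lambda_p$ be the distinct densities, and put $\lambda_{p+1}=0$. The $l$-th *density pool* receives the size of every item of density at least $\lambda_l$. Its price function is $(\lambda_l-\lambda_{l+1})t$.

These pools describe a fluid version of the instance. Each signal drains one unit of volume, or everything if less remains. It drains items in order of decreasing density, breaking ties by index. The backlog of pool $l$ is exactly the remaining volume of density at least $\lambda_l$.

Consequently, $F_t$ charges each item at a rate equal to its density times its remaining volume. In particular, $F_t$ does not depend on items that arrive after $t$.

An item becomes *due* at the first signal of the timer that drains part of it. Simultaneous signals are handled one at a time.

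**Lemma 4.1.** *The density pools are admissible, and every item becomes due. If every item is released by the time it becomes due, the total delay cost is at most $F_\infty(\pi)$. Apart from at most one exceptional item, the items that become due at any one signal have total size at most 1.*

*Proof.* Consider the unreleased volume of density at least $\lambda_l$ in the optimal solution. It grows with the arrivals to pool $l$ and falls by at most 1 at each release. It is therefore at least the backlog under $\sigma^*$, which gives $F_\infty(\sigma^*)\le C_D^*$.

Until item $i$ becomes due, it contributes at its full rate $w_i$ to $F_\infty(\pi)$, which is finite. This proves that it becomes due, and also proves the delay bound.

Of the items that a signal touches for the first time, all except possibly the last are drained completely by that signal. This proves the final claim. □

**Theorem 4.2.** *In the deferred model with equal sizes and linear delays, there is a deterministic $2$-competitive algorithm and a randomised $e/(e-1)$-competitive algorithm.*

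*Proof.* Let the size be $1/k$. Each signal drains at most $k$ items and splits none. Ship these items in one bin. By Lemma 4.1 the cost is at most $Z$. Now apply Lemma 3.5 with $c=0$ and $\theta=1$. □

We return to immediate assignment and allow arbitrary sizes.

**Definition 4.3.** *Release-When-Due (RWD) runs the timer on the density pools. It places each item in the oldest open bin where it fits, or in a new bin if there is none. It releases a bin as soon as the load is at least $3/4$ or one of its items becomes due.*

The next lemma adapts the grouping by trigger items in [8] so that it allows for the exceptional item.

**Lemma 4.4.** *If RWD releases $r$ bins at one signal, their total load is at least $\frac34(r-1)$.*

*Proof.* Number the bins $1,\dots,r$ in order of opening, and let $g_j>1/4$ be the free space in bin $j$. We must show that $\sum_j g_j\le(r+3)/4$.

If $j<l$, then bin $j$ was open whenever bin $l$ received an item. Every item in bin $l$ is therefore larger than $g_j$. In particular, $g_j+g_l<1$ for any two bins. This settles $r=2$ and $r=3$, and the case $r\le1$ is trivial.

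In each bin $j\ge2$ choose a due item, and let $y_j$ be its size. Call such a bin *regular* if its chosen item is not the exceptional one. At least $r-2$ bins are regular. Their chosen items have total size at most 1, and each is larger than $g_1>1/4$. Hence $r\le5$.

Let $r=4$, and take regular bins $j<l$. The load of bin $j$ exceeds $1-y_l\ge y_j$, so this bin holds at least two items. Both are larger than $g_1$, whence $g_1+g_j<1-g_1<3/4$. The other two bins have free space less than 1 together, so the total is below $7/4$.

Let $r=5$, and take regular bins $j<l<l'$. Then $g_1+g_j+g_l<y_j+y_l+y_{l'}\le1$. Adding the other two bins gives a total below 2. □

**Theorem 4.5.** *For arbitrary sizes, linear delays and $h=0$, randomised RWD with $\theta=0.4864$ has competitive ratio less than $2.597$.*

*Proof.* Every bin that is not released at a signal has load at least $3/4$. Together with Lemma 4.4, this bounds the number of bins by $|\pi|+\frac43\sum_i s_i$. By Lemma 4.1 the total cost is at most $Z+\frac43C_B^*$.

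Here $b<2.5964$ and $b\theta+\frac43<2.5964$, so the claim follows from Lemma 3.5. □

## 5. Lower bounds

The instances have two stages. The first makes the algorithm pay for about $m$ bins, filled mostly with items that could have waited. The second is a sequence of rent-or-buy decisions. The offline solution keeps the patient items of the first stage and uses their bins for its shipments in the second. It thus pays once where the algorithm pays twice.

### 5.1. Properties of the instances

Fix $h\ge0$ and integers $n\ge2$ and $1\le m\le n$. Put
$$k=n^2,\qquad N=m(k-n),\qquad \Lambda=(N+n)(4+2h).$$
All items have size $1/k$ and linear delays.

*First stage.* This stage is determined by bits $\xi_1,\dots,\xi_N$. Item $i$ is *urgent* if $\xi_i=1$ and *patient* otherwise. Let $U$ be the number of urgent items. Define
$$u_1=2^N,\qquad u_{i+1}=\begin{cases}u_i-2^{N-i}&\text{if }\xi_i=1,\\ u_i+2^{N-i}&\text{if }\xi_i=0,\end{cases}\qquad u=u_{N+1}.$$
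For $i=1,\dots,N$, item $i$ has rate $\Lambda^{u_i}$ and arrives at time $a_i=(i/N)\Lambda^{-2^{N+1}}$.

Each step $2^{N-i}$ exceeds the sum of all later steps by one. So all exponents lie in $[1,2^{N+1}-1]$, and
$$u_i\ge u+1\ \text{ for urgent } i,\qquad u_i\le u-1\ \text{ for patient } i.\tag{2}$$

The input up to and including item $i$ depends only on $\xi_1,\dots,\xi_{i-1}$. The algorithm therefore knows the rate of item $i$ when placing it, but has no information about $\xi_i$.

*Second stage.* This stage is determined by numbers $x_1,\dots,x_r\in(0,2]$, where $r\le n$. It consists of $r$ items, called *probes*. Probe $j$ has rate $v_j=\Lambda^{u+j}$ and arrives at time $\tau_j$, where
$$\tau_1=\Lambda^{-u},\qquad \tau_{j+1}=\tau_j+x_j/v_j.$$
Since $\Lambda\ge4$, we have, for $1\le j\le r$,
$$a_N\le\frac{\tau_1}{\Lambda},\qquad v_j(\tau_{r+1}-\tau_{j+1})\le\frac4\Lambda,\qquad \tau_{r+1}\le2\tau_1\le\frac2\Lambda.\tag{3}$$

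**Lemma 5.1.** *For every set $L\subseteq\{1,\dots,r\}$,*
$$\mathrm{OPT}\le\max\{m,|L|\}+\sum_{j\notin L}x_j+\frac Uk+3.$$

*Proof.* Put the urgent items in $\lceil U/k\rceil$ bins and release these at time $a_N$. Distribute the patient items over $m$ *reserve* bins, with at most $k-n$ items in each.

Cut the sequence of probes after each member of $L$. This gives at most $|L|+1$ groups of at most $n$ probes. Assign each group to its own reserve bin, using new bins if the reserve runs out. If a group ends with $j\in L$, release its bin at $\tau_j$. Release all remaining bins at $\tau_{r+1}$. The number of bins is at most $\max\{m,|L|\}+U/k+2$.

An urgent item costs at most $\Lambda^{2^{N+1}-1}a_N=1/\Lambda$. By (2) and (3), a patient item costs at most $\Lambda^{u-1}\cdot2\tau_1=2/\Lambda$. A probe in $L$ costs nothing, and any other probe $j$ costs at most $x_j+4/\Lambda$.

At most $N+n$ bins are used, and each has holding cost at most $2h/\Lambda$. The terms with denominator $\Lambda$ thus sum to at most $(N+n)(4+2h)/\Lambda=1$. □

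Now fix a deterministic algorithm. We ignore its holding cost and count the opening cost of each bin at the time of its release. Let $A_0$ be its cost during $[0,\tau_1)$, and let $A_j$ be its cost during $[\tau_j,\tau_{j+1})$. Then $\mathrm{ALG}\ge\sum_{j=0}^rA_j$.

Let $M$ be the number of its bins that contain an urgent item. Let $y_j\in[0,\infty]$ be the delay cost that probe $j$ would collect if no further item arrived. This value is determined by the bits and by $x_1,\dots,x_{j-1}$.

**Lemma 5.2.** *(i) $A_0\ge M$. (ii) For $j\ge1$, we have $A_j\ge1+y_j$ if $y_j<x_j$, and $A_j\ge x_j$ otherwise.*

*Proof.* Consider a bin with an urgent item. If it is released before $\tau_1$, it contributes 1 to $A_0$. Otherwise, by (2) and (3), the urgent item contributes at least $\Lambda^{u+1}(\tau_1-a_N)\ge\Lambda-1\ge1$. This proves (i).

If $y_j<x_j$, the bin of probe $j$ is released during $[\tau_j,\tau_{j+1})$, after the probe has collected $y_j$. Otherwise the probe waits throughout this interval and collects $x_j$. This proves (ii). □

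**Lemma 5.3.** *If the bits are independent and $\Pr[\xi_i=1]=1/n$, then $\mathbb E[M]\ge m-2$.*

*Proof.* Call a first-stage item *exposed* if it is placed in a bin that holds no earlier urgent item. Let $Q$ be the number of exposed items.

The number of items that are both exposed and urgent is exactly $M$. Whether item $i$ is exposed depends only on $\xi_1,\dots,\xi_{i-1}$. Hence $\mathbb E[Q]=n\,\mathbb E[M]$.

Every first-stage item that is not exposed lies in one of the $M$ bins, so $N\le Q+kM$. Taking expectations gives
$$\mathbb E[M]\ge\frac N{k+n}=m\,\frac{n-1}{n+1}\ge m-2.\qquad\square$$

### 5.2. Bounds on the competitive ratio

**Theorem 5.4.** *Let $h\ge0$ and $\varepsilon>0$. No randomised algorithm has competitive ratio less than $1/(1-\Omega)$, even on instances with linear delays and equal sizes at most $\varepsilon$.*

*Proof.* Take $r=n$ and $m=\lceil\Omega n\rceil$, and draw the bits as in Lemma 5.3. Independently, draw independent exponential variables $X_1,\dots,X_n$ with mean 1. Let $L=\{j:X_j\ge\Omega\}$. Set $x_j=2$ for $j\in L$, and $x_j=X_j$ otherwise. Thus $\Pr[x_j>t]$ equals $e^{-t}$ for $0\le t<\Omega$, and equals $e^{-\Omega}=\Omega$ for $\Omega\le t<2$.

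Fix a deterministic algorithm. The variable $x_j$ is independent of $y_j$. By Lemma 5.2, the expectation of $A_j$ given $y_j=y$ is at least
$$\mathbb E[\min\{x_j,y\}]+\Pr[x_j>y]=\begin{cases}1&\text{if }y<\Omega,\\ 1+\Omega(y-\Omega)&\text{if }\Omega\le y<2,\\ 1+\Omega(1-\Omega)&\text{if }y\ge2.\end{cases}$$
All three values are at least 1. Together with Lemma 5.3, this gives
$$\mathbb E[\mathrm{ALG}]\ge(1+\Omega)n-2.\tag{4}$$
Averaging over the algorithm's random choices extends (4) to randomised algorithms.

We now bound the terms in Lemma 5.1. The variable $|L|$ is binomial with mean $\Omega n$ and variance at most $n$, so
$$\mathbb E[\max\{m,|L|\}]\le\Omega n+1+\sqrt n.$$
Next, $\mathbb E[U]/k=N/(nk)\le1$. Finally,
$$\mathbb E\Big[\sum_{j\notin L}x_j\Big]=n\int_0^\Omega te^{-t}\,dt=(1-\Omega-\Omega^2)\,n.$$
Hence
$$\mathbb E[\mathrm{OPT}]\le(1-\Omega^2)n+\sqrt n+5.\tag{5}$$

For large $n$ the size $1/n^2$ is at most $\varepsilon$. Letting $n\to\infty$ in (4) and (5) shows that every competitive ratio is at least
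$$\frac{1+\Omega}{1-\Omega^2}=\frac1{1-\Omega}.\qquad\square$$

**Theorem 5.5.** *Let $h\ge0$ and $\varepsilon>0$. No deterministic algorithm has competitive ratio less than $\varphi^2=(3+\sqrt5)/2$, even on instances with linear delays and equal sizes at most $\varepsilon$.*

*Proof.* Let $m$ be large and $n=m^2$. We build the instance by simulating the algorithm. Set $\xi_i=1$ exactly when item $i$ is placed in a new bin. Then $M=U\ge N/k\ge m-1$.

After probe $j$ arrives, choose $x_j$ according to $y_j$.

- If $y_j\ge1/\varphi$, put $j$ in $L$ and set $x_j=2$. By Lemma 5.2, $A_j\ge1+1/\varphi=\varphi$.
- Otherwise set $x_j=y_j+1/n$. By Lemma 5.2, $A_j\ge1+y_j\ge\varphi^2y_j$.

Stop as soon as $|L|=m$ or $n$ probes have arrived. Each probe has $A_j\ge1$, so $\mathrm{ALG}\ge r\ge m$. With $Y=\sum_{j\notin L}y_j$, Lemmas 5.1 and 5.2 give
$$\mathrm{ALG}\ge U+\varphi|L|+\varphi^2Y,\qquad \mathrm{OPT}\le m+Y+U/k+4.$$

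If $|L|=m$, then $\mathrm{ALG}\ge\varphi^2(m+Y)-1$, because $1+\varphi=\varphi^2$. Otherwise $r=m^2$, so that $m\le\mathrm{ALG}/m$ and $Y\le\mathrm{ALG}/\varphi^2$. In both cases $U/k\le\mathrm{ALG}/m$, and therefore
$$\mathrm{OPT}\le\Big(\frac1{\varphi^2}+\frac2m\Big)\mathrm{ALG}+5.$$
Since $\mathrm{ALG}\ge m$, the claim follows as $m\to\infty$. □

**Corollary 5.6.** *On equal-size instances with linear delays, the optimal deterministic and randomised competitive ratios are $\varphi^2$ and $1/(1-\Omega)$, for every $h\ge0$. In the deferred model they are $2$ and $e/(e-1)$.*

*Proof.* The first statement combines Theorems 3.6, 5.4 and 5.5. In the deferred model, the upper bounds are Theorem 4.2 and the lower bounds are those for TCP acknowledgement [2, 4].

These lower bounds also follow from $n$ probes alone, since Lemma 5.2(ii) does not use immediate assignment. Take $u=1$, omit the first stage, and replace both thresholds $\Omega$ and $1/\varphi$ by 1. The random instance then gives $\mathbb E[\mathrm{ALG}]\ge n$ and $\mathbb E[\mathrm{OPT}]\le(1-1/e)n+2$. The adaptive instance gives $\mathrm{ALG}\ge\max\{n,\,2(|L|+Y)\}$ and $\mathrm{OPT}\le|L|+Y+3$. □

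## 6. Conclusions and further work

Capacities do raise the competitive ratio of the problem in [1], and even randomised algorithms cannot reach the value 2. Table 1 summarises the bounds.

| assignment | sizes | delays | holding rate | deterministic | randomised |
|---|---|---|---|---|---|
| immediate | equal | linear or arbitrary | any | $\varphi^2\approx2.618$ | $\frac1{1-\Omega}\approx2.310$ |
| immediate | arbitrary | arbitrary | any | $\ge2.618$ | $\ge2.310$ |
| immediate | arbitrary | linear | $0$ | $\ge2.618$ | between $2.310$ and $2.597$ |
| deferred | equal | linear | none | $2$ | $\frac e{e-1}\approx1.582$ |

Table 1: Optimal competitive ratios. The first and last rows are exact, with the worst case taken over all common sizes.

The main remaining question is the randomised optimum for arbitrary sizes. By Theorem 3.6, any improvement of our lower bound must use items of different sizes, not all of which tend to zero.

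We have also not determined the optimal ratios for a fixed common size. Finally, our instances use delay rates of very different magnitudes. They give no new bound for the bilinear model of [1], and it would be interesting to know how the optimal ratio grows with the spread of the densities.
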